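# Lower bounds for uncapacitated lot-sizing with weak and strong production time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absi, Kedad-Sidhoum and Dauzère-Pérès solve in $O(T^2)$ the single-item uncapacitated lot-sizing problem with non-inclusive production time windows, early production, backlog and lost sale. They also suggest enclosing each of these weak windows in a strong window that cannot be violated. We show that the problem becomes strongly NP-hard when the customers choose the strong windows, even if every weak window is a single period.

We then prove unconditional bounds for dynamic programs built from minimum and addition. With non-inclusive weak windows and $m$ customer classes, their worst-case size is $T^{\Theta(m)}$. With arbitrary weak windows, no early production and at most $\beta$ periods of backlog, size $O(2^\beta T^3)$ suffices, while $2^{\beta-2}$ is necessary for some instances with two classes and $T<5\beta^2$. Both constructions also rule out tight linear formulations of polynomial size. Finally, among three monotonicity conditions on the windows, any two make the problem polynomial and each one alone leaves it strongly NP-hard.

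**Keywords:** Lot-sizing, production time windows, early production, backlog, dynamic programming, lower bounds.

## 1 Problem context and definition

This paper deals with single-item uncapacitated lot-sizing over $T$ periods when customers tolerate early or late production only up to a limit. Each order has a *weak window*, which can be violated at a cost, and a *strong window*, which cannot. For instance, one customer may accept a delay of two weeks while another accepts none.

Production time windows are due to Dauzère-Pérès et al. [4], who call them non customer specific (NCS) when no window lies strictly inside another. For windows that cannot be violated, Wolsey [16] solves the NCS case in $O(T^2)$ and gives a compact tight formulation. Hwang [10] solves the general case in $O(T^5)$. Absi, Kedad-Sidhoum and Dauzère-Pérès [1] obtain $O(T^2)$ for the NCS case with early production, backlog and lost sale.

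Weak and strong windows are introduced in [1, Section 2.5], where the strong windows are computed from the costs. A maximal number of early or late periods is mentioned in [1, Section 4.3], and a limit common to all orders causes no difficulty. We ask how far these results extend when the limits differ between customers.

Uncapacitated lot-sizing is known to be NP-hard with several items and joint setups [2]. It is also NP-hard with arbitrary costs of serving an order from a period, since it is then plant location; Hsu and Lowe [9] study tractable cases. Here there is one item, and all orders share the same linear costs. To our knowledge, the complexity of this model has not been determined before.

The parameters are as follows. Period $j$ has a setup cost $s_j$ and unit costs $p_j,h_j,e_j,b_j,l_j$ for production, holding, early production, backlog and lost sale. All are nonnegative, and $l_j=+\infty$ forbids lost sales. Order $k\in\{1,\dots,K\}$ has a quantity $d^k$ and four dates
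$$a_k\le r_k\le t_k\le z_k .$$
Its weak window is $[r_k,t_k]$ and its strong window is $[a_k,z_k]$. It is of *class* $(\alpha,\beta)$ if $a_k=\max(1,r_k-\alpha)$ and $z_k=\min(T,t_k+\beta)$. Each order is given with its class, and $m$ denotes the number of classes. We call this problem ULS-STW.

We consider three conditions, each required for all pairs of orders:

- **(C1)** $r_k\le r_{k'}$ implies $a_k\le a_{k'}$.
- **(C2)** $r_k<r_{k'}$ implies $t_k\le t_{k'}$.
- **(C3)** $t_k\le t_{k'}$ implies $z_k\le z_{k'}$.

Condition (C2) is the NCS assumption. Conditions (C1) and (C3) hold when the limit on early production, respectively on backlog, is common to all orders. The model solved in [1] satisfies all three. Table 1 summarizes our results. The (min,+) recursions in its last column are defined in Section 2.2.

| Assumptions | Complexity | Worst-case size of (min,+) recursions |
|---|---|---|
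| Any two of (C1)–(C3) | Polynomial | Polynomial |
| (C2), with $m$ classes | Strongly NP-hard if $m$ is unbounded; W[1]-hard in $m$ | $T^{\Omega(m)}$ and $O(m2^mT^{m+1})$; $2^{\Omega(T)}$ if $m$ is unbounded |
| Two classes, $(0,0)$ and $(0,\beta)$ | Strongly NP-hard if $\beta$ is unbounded | At least $2^{\beta-2}$ for some $T<5\beta^2$; always $O(2^\beta T^3)$ |

Table 1: Results for ULS-STW

The size bounds need no complexity assumption. The lower bounds are the main contribution, and the algorithms serve to show how sharp they are.

Section 2 gives the formulations, and Section 3 proves the structural properties used later. Section 4 contains the lower bounds and Section 5 the algorithms. Section 6 lists some open questions.

## 2 Mathematical formulations

### 2.1 A formulation for the problem with strong time windows

As in [1], one unit of order $k$ produced in period $j\in[a_k,z_k]$ costs
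$$c_k(j)=p_j+\sum_{u=j}^{r_k-1}e_u+\sum_{u=j}^{t_k-1}h_u+\sum_{u=t_k}^{j-1}b_u, \tag{1}$$
where empty sums are zero. Outside the strong window, $c_k(j)=+\infty$.

A *plan* chooses a set $S$ of setup periods, and each order is either lost or produced in one period of $S$. Splitting an order brings no gain, since (1) is a unit cost. Let $\bar c_k(S)$ be the minimum of $l_{t_k}$ and of the values $c_k(j)$, $j\in S$. We write $\bar c_k(j)$ for $\bar c_k(\{j\})$. The optimal value is
$$\mathrm{OPT}(s)=\min_{S\subseteq\{1,\dots,T\}}\Big(\sum_{j\in S}s_j+\sum_{k=1}^K d^k\,\bar c_k(S)\Big). \tag{2}$$

We do not impose the normalization $l_j>e_j>p_j$ of [1]. Our hard instances have no lost sales, so subtracting a constant from all $p_j$ would restore it without changing the optimal plans.

### 2.2 Recursions and linear formulations

Fix all data except the setup costs. A *(min,+) recursion* is an acyclic network in which each node is an input $s_j$, a real constant, or the minimum or the sum of two earlier nodes. Its output must equal $\mathrm{OPT}(s)$ for every $s\ge0$. Its *size* is its number of nodes.

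The network and its constants may depend in any way on the fixed data. This is the usual circuit model of dynamic programming [11, 14]. The recursions of [1] and of Section 5 are of this form once infinite terms are dropped.

For an instance without lost sales, a plan defines the vectors $X,Y,I,E,B$ of [1]. Here $Y$ is the indicator vector of $S$, and $X_j$ is the production in period $j$. The quantities $I_j$ and $E_j$ are those produced by period $j$ and, respectively, due or released after $j$. The quantity $B_j$ is due by $j$ and produced after $j$. The cost is linear in these vectors.

A *tight formulation* is a linear system, possibly with additional variables, that projects onto the convex hull of the points $(X,Y,I,E,B)$. Its size is its number of inequalities. Passing to a face or to a linear image does not increase the minimum size.

### 2.3 Illustrative example

Let $T=4$, $p=(0,10,10,0)$, $s_j=h_j=b_j=1$ and $e_j=0$, with no lost sales. Two unit orders have dates $(2,2,2,4)$ and $(1,3,3,3)$. The unique optimal plan costs 6. It produces the first order in period 4 and the second in period 1.

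Thus, although (C2) holds, the orders are not produced in the sequence of their weak windows. This sequencing property [1, Corollary 1] is the basis of the $O(T^2)$ algorithms.

## 3 Structural optimality properties

### 3.1 Properties based on time windows

Let $\tilde c_k(j)$ be the right-hand side of (1) plus $\omega$ times the distance from $j$ to $[a_k,z_k]$. We take $\omega$ so large that, on every nonempty $S$, a minimizer of $\tilde c_k$ also minimizes $c_k$, and hence $\bar c_k$. Let $\varphi_k(u)$ count those of the four dates of order $k$ that are at most $u$.

**Lemma 1.** *If $\varphi_{k'}(u)\le\varphi_k(u)$, then $\tilde c_{k'}-\tilde c_k$ does not increase from $u$ to $u+1$.*

*Proof.* For $\varphi_k(u)=0,1,2,3,4$, the difference $\tilde c_k(u+1)-\tilde c_k(u)-(p_{u+1}-p_u)$ equals, respectively,
$$-\omega-e_u-h_u,\qquad -e_u-h_u,\qquad -h_u,\qquad b_u,\qquad b_u+\omega .$$
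This sequence is nondecreasing and does not depend on $k$. ∎

Suppose that two of the three conditions hold. The four dates then split into the first $\kappa$ and the last $4-\kappa$, so that the dates in each group can be sorted simultaneously. We take $\kappa=1$ under (C2) and (C3), $\kappa=2$ under (C1) and (C3), and $\kappa=3$ under (C1) and (C2).

Number the orders so that the first $\kappa$ dates are nondecreasing. Let $\pi_k$ be the rank of order $k$ in a sequence along which the remaining dates are nondecreasing. The orders $k'$ with $\pi_{k'}<\pi_k$ whose $(\kappa+1)$-th date is smaller than $j$ form an initial part of this sequence. Let $\tau(k,j)$ be their number.

**Lemma 2.** *Assume two of (C1)–(C3), and let $k'>k$. If $\pi_{k'}\le\tau(k,j)$, then $\tilde c_{k'}-\tilde c_k$ is nondecreasing on $[j,T]$. Otherwise it is nonincreasing on $[1,j]$.*

*Proof.* In the first case, the first $\kappa$ dates of $k'$ are smaller than $j$, and its other dates are at most those of $k$. Hence $\varphi_{k'}(u)\ge\varphi_k(u)$ for $u\ge j$.

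In the second case, either $\pi_{k'}>\pi_k$, so that all dates of $k'$ are at least those of $k$, or the last $4-\kappa$ dates of $k'$ are at least $j$. In both situations, $\varphi_{k'}(u)\le\varphi_k(u)$ for $u<j$. Lemma 1 gives both claims. ∎

### 3.2 A property of (min,+) recursions

Let $\mathcal G$ be a graph with vertex set $V$ and no isolated vertex, and let $P\ge2$. We say that an instance *displays* $(\mathcal G,P)$ if it has distinct periods $j(uv,\xi,\eta)$, one for each edge $uv$ and each $\xi,\eta\in\{1,\dots,P\}$, with the following property. For some positive setup costs $s^0$, the optimal setup sets, restricted to these periods, are exactly the sets
$$S_x=\{j(uv,x_u,x_v): uv\text{ an edge}\},\qquad x\in\{1,\dots,P\}^V .$$

The counting argument in the next proof is that of Komarath, Pandey and Rahul [13] for homomorphism polynomials; see also Korhonen [14]. We write $\mathrm{tw}$ for treewidth.

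**Lemma 3.** *If an instance displays $(\mathcal G,P)$, every (min,+) recursion for it has size at least $P^{\mathrm{tw}(\mathcal G)+1}$.*

*Proof.* Attach to each node $g$ a set $A_g$ of nonnegative integer vectors. An input $s_j$ receives the $j$-th unit vector, and a constant receives the zero vector. A sum receives the Minkowski sum of the sets of its arguments. A minimum receives the union of the sets of those arguments that attain it at $s^0$.

By induction, the derivative of node $g$ at $s^0$ in a direction $y\in\mathbb R^T$ is $\min\{w\cdot y:w\in A_g\}$. By (2), the output set therefore has the same convex hull as the indicator vectors of the optimal setup sets. The only integer points of a 0/1 polytope are its vertices, so these two sets coincide.

For each $x$, fix a derivation tree of an output vector that restricts to $S_x$. This tree follows both arguments of a sum and one argument of a minimum. Each edge $uv$ labels exactly one leaf, namely the input of period $j(uv,x_u,x_v)$.

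We use the following exchange property. Suppose that a node occurs in the trees of $x$ and $x'$. Suppose also that, in the tree of $x$, vertex $v$ has one edge below this occurrence and another edge not below it. Then $x_v=x'_v$. Indeed, replacing this subtree by the one from $x'$ gives a derivation for some $x''$. Each edge again appears exactly once, so the two subtrees carry the same edges. The two edges at $v$ give $x'_v=x''_v=x_v$.

In the tree of $x$, take for each $v$ the smallest subtree containing the leaves of the edges at $v$. These subtrees form a tree decomposition of $\mathcal G$. Some tree node thus lies in the subtrees of a set $V_x$ of at least $\mathrm{tw}(\mathcal G)+1$ vertices. Let $g(x)$ be the corresponding node of the recursion.

We claim that $g(x')=g(x)$ implies $x'_v=x_v$ for all $v\in V_x$. For an input, this follows from its label. For a minimum, apply the exchange property to $g(x)$. For a sum, both arguments occur in both trees, and the exchange property applies to one of them.

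Each node is therefore the image of at most $P^{|V|-\mathrm{tw}(\mathcal G)-1}$ of the $P^{|V|}$ assignments. ∎

## 4 Lower bounds

### 4.1 Non customer specific weak windows

Call an instance *elementary* if $r_k=t_k$ for all $k$, at most one order is due in each period, $h_j=b_j=1$ and $e_j=0$ for all $j$, and lost sales are forbidden. Without its strong windows, it is an instance of Zangwill's backlogging model [17].

**Theorem 1.** *The following hold for elementary instances.*

*(a) ULS-STW is strongly NP-hard, and it is W[1]-hard with respect to $m$.*

*(b) There is a constant $\gamma>0$ such that, for infinitely many $m$, there are instances with at most $m$ classes and arbitrarily large $T$ that require (min,+) recursions of size at least $T^{\gamma m}$.*

*(c) There is an infinite family of instances that require (min,+) recursions of size $2^{\Omega(T)}$, and one that requires tight formulations of size $2^{\Omega(T/\log T)}$.*

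The proof uses *congruence systems*. Such a system has variables $u_1,\dots,u_n$, where $u_i$ must belong to a nonempty list $L_i\subseteq\{1,\dots,D\}$. It has $M$ constraints
$$u_{i_\nu}\equiv u_{i'_\nu}\pmod{P_\nu},\qquad \nu=1,\dots,M,$$
where $i_\nu\ne i'_\nu$ and $P_\nu$ divides $D$. Each variable occurs in at least one and at most $\Delta$ constraints.

Each variable will be the date of a late setup. Two such dates determine how many orders must be served from a stretch of early periods in which the best lot covers $P_\nu$ orders. These orders split into best lots exactly when the congruence holds.

**Lemma 4.** *From a congruence system one can construct, in time polynomial in $M$ and $D$, a number $C^*$ and an elementary instance with the following properties.*

1. *It has at most $2M$ classes and $T=O(M\Delta D^4)$. Its data are integers polynomial in $M$ and $D$, and its setup costs are positive.*
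2. *Its optimal value is at least $C^*$, with equality if and only if the system is solvable.*
3. *It has a distinguished period for each pair $(i,u)$ with $u\in L_i$. If the system is solvable, the optimal setup sets, restricted to these periods, are exactly its solutions.*

*Proof.* **Setup costs.** Let $Q=D^2+1$, and define the increasing functions
$$f_\nu(u)=\tfrac32Qu(u+1)+(P_\nu-1)^2u,\qquad f'_\nu(u)=3(D+u)(D+u+1)+(2P_\nu-1)(D+u).$$
Let $F_i$ be the sum of the $f_\nu$ with $i_\nu=i$ and of the $f'_\nu$ with $i'_\nu=i$.

Constraint $\nu$ receives a *segment* of periods, at positions $v'=1,\dots,2D$, each with setup cost $P_\nu^2$. Variable $i$ receives a *block* of periods, at positions $u\in L_i$, with setup costs $1+F_i(D)-F_i(u)$. The block periods are the distinguished ones. All other periods have setup cost 1.

**Periods.** Let $\Gamma$ be the largest setup cost plus $6D$, so that $\Gamma=O(\Delta D^4)$. Put $Z=5M\ge n$ and $W=(2Z+1)\Gamma$, and number the periods from $-W$ to $W$.

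Choose distinct $\lambda_1,\dots,\lambda_M\in\{1,\dots,Z\}$ such that the $2M$ numbers $i_\nu-\lambda_\nu$ and $i'_\nu-\lambda_\nu$ are distinct. A greedy choice works, since at most $5(M-1)$ values are excluded at each step. The periods and production costs are as follows.

| | Period | Production cost |
|---|---|---|
| Position $v'$ of segment $\nu$ | $-W+\Gamma\lambda_\nu+v'$ | $3\Gamma\lambda_\nu+2v'$ |
| Position $u$ of block $i$ | $W-\Gamma i+u$ | $3\Gamma i-u$ |
| Any other period | | $3W$ |

**Orders.** Constraint $\nu$ has two classes. Its *heavy* class has $i=i_\nu$, $\sigma=0$ and quantity $Q$ per order. Its *light* class has $i=i'_\nu$, $\sigma=D$ and quantity 2. Each class consists of orders $v=1,\dots,2D+1$, with
$$a=-W+\Gamma\lambda_\nu+v,\qquad r=t=\Gamma(i-\lambda_\nu)+v,\qquad z=W-\Gamma i+v-1-\sigma .$$
The differences $t-a$ and $z-t$ are constant within a class. The due dates are distinct and lie strictly between $-Z\Gamma$ and $Z\Gamma$. All segments and all dates $a$ precede this interval, and all blocks and all dates $z$ follow it.

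We call segment $\nu$ and block $i$ the *own* periods of these orders. The *excess* of order $v$ in a period is its unit cost minus $W+\Gamma(i+\lambda_\nu)-v$. The unit cost in period $j$ is $p_j+|t-j|$, so the strong window contains:

- the positions $v'\ge v$ of the own segment, with excess $3v+(v'-v)$;
- the positions $u\le v-1-\sigma$ of the own block, with excess 0;
- segments with larger $\lambda$, blocks with larger index, and periods of production cost $3W$, all with excess at least $2\Gamma$.

The cost of a plan is a constant $C_0$, plus its setup costs, plus the excesses weighted by the quantities. Set $C^*=C_0+\sum_i(1+F_i(D))$.

**Cost of an optimal plan.** Every order can use an own period with excess at most $6D$. For $v\le2D$, take position $v$ of the segment. For $v=2D+1$, take any period of the block. Since $2\Gamma-6D$ exceeds every setup cost, an optimal plan produces every order in an own period.

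Order $2D+1$ cannot use its segment, so every block contains a setup. Let $u_i$ be the first setup position in block $i$.

Fix $\nu$, and write $u=u_{i_\nu}$, $u'=u_{i'_\nu}$ and $P=P_\nu$. The heavy orders $v\le u$ and the light orders $v\le D+u'$ must use the segment. As $Q>P^2$, positions $1,\dots,u$ all have setups. Otherwise, adding a missing one would improve the plan.

The light orders $u<v\le D+u'$ use later positions. Group them by production period. In a group of $g$ orders, the numbers $v'-v$ are distinct and nonnegative. Its setup and its terms $2(v'-v)$ therefore cost at least
$$P^2+g(g-1)=(2P-1)g+(g-P)^2 .$$
Hence the segment and its two classes contribute at least
$$\tfrac32Qu(u+1)+3(D+u')(D+u'+1)+P^2u+(2P-1)(D+u'-u)+\sum_{\text{groups}}(g-P)^2 .$$
This equals $f_\nu(u)+f'_\nu(u')+\sum(g-P)^2$.

Summing over $\nu$ and adding the first setup of each block gives a cost of at least $C^*$. Equality requires exactly one setup per block and $g=P$ for every group. Then $P$ divides $D+u'-u$ for each constraint, so $(u_i)$ solves the system.

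**From a solution to a plan.** Given a solution, open position $u_i$ of block $i$. In segment $\nu$, open positions $1,\dots,u$ and $u+P,u+2P,\dots,D+u'$. Produce each order in its block if possible, and otherwise at the first open position $v'\ge v$ of its segment. All the bounds above are attained, so the cost is $C^*$. ∎

*Proof of Theorem 1.* Consider a graph $\mathcal G$ with $k$ edges and no isolated vertex. Each vertex must receive a value in $\{1,\dots,P\}$, and each edge $uv$ has a nonempty set of allowed pairs. We encode this problem as a congruence system with $D=P(P+1)$.

Each vertex has a variable with list $\{1,\dots,P\}$. Each edge $uv$ has a variable whose list contains, for each allowed pair $(\xi,\eta)$, the number in $\{1,\dots,D\}$ congruent to $\xi$ modulo $P$ and to $\eta$ modulo $P+1$. We require this variable to be congruent to that of $u$ modulo $P$, and to that of $v$ modulo $P+1$.

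By the Chinese remainder theorem, the solutions correspond bijectively to the feasible assignments. Lemma 4 gives an instance with at most $4k$ classes. If $\mathcal G$ has bounded degree, then $T=O(kP^8)$.

(a) The search for a clique of size $q$ in a graph on $P$ vertices has this form, with $\mathcal G$ complete on $q$ vertices. That problem is NP-hard, and W[1]-hard in $q$ [5]. The numbers in the instance are polynomially bounded, and $m\le2q^2$.

(b) Take for $\mathcal G$ a cubic expander, so that $\mathrm{tw}(\mathcal G)\ge ck$ for an absolute constant $c>0$ [8], and allow all pairs. The blocks of the edge variables display $(\mathcal G,P)$. By Lemma 3, every recursion has size at least $P^{ck}$. For large $P$ we have $T\le P^9$, which gives the bound $T^{cm/36}$ with $m=4k$.

(c) With $P=2$, the same instances have $T=O(k)$ and require size $2^{ck}$.

For formulations, we use a theorem of Göös, Jain and Watson [7]: there are bounded-degree graphs on $n$ vertices whose independent set polytopes require extended formulations of size $2^{\Omega(n/\log n)}$. We may delete isolated vertices, which changes this size by at most $2n$. Take such a graph with $P=2$, and forbid the pair $(2,2)$ on every edge. Then $T=O(n)$. By Lemma 4, the face spanned by the optimal plans projects onto the independent set polytope. ∎

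### 4.2 Customer specific weak windows and two classes

**Theorem 2.** *Consider instances with the two classes $(0,0)$ and $(0,\beta)$, zero holding costs, a constant backlog cost and no lost sales.*

*(a) If $\beta$ is part of the input, ULS-STW is strongly NP-hard on these instances.*

*(b) For every $\beta\ge4$, some such instance with $T=5(\beta-1)(\beta-2)$ requires (min,+) recursions of size at least $2^{\beta-2}$ and tight formulations of size at least $1.5^{\beta-2}$.*

We start from nonempty sets $A_1,\dots,A_\mu\subseteq\{1,\dots,n\}$, where $n\ge2$. A *hitting set* is a set that meets all of them. As in the reductions of Lokshtanov, Marx and Saurabh [15], we carry $n$ binary choices past one test after another. Here the backlog limit copies each choice to the next test.

**Periods.** Put $N=n\mu$, $T=5N$, $\beta=n+1$ and $b_j=n$. For $g=1,\dots,N$, *cell* $g$ consists of the periods $4g-3,\dots,4g$, denoted by $g_1,\dots,g_4$. Let $\bar g=T+1-g$. The production costs are
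$$p_{g_1}=p_{g_2}=p_{g_3}=p_{\bar g}=\beta g,\qquad p_{g_4}=\beta(g+1).$$
Cell $g=(\nu-1)n+i$ is the $i$-th cell of *row* $\nu$. It is *marked* if $i\in A_\nu$.

**Light orders.** These have quantity 1 and class $(0,0)$. Each cell is the window of one of them. Each row has $n+1$ more, with windows $W_0,\dots,W_n$.

Window $W_0$ consists of the first two periods of the row. If $g$ is the $i$-th cell of the row, $W_i$ starts at $g_2$ when $g$ is marked and at $g_3$ otherwise. It ends at $(g+1)_2$ if $i<n$, and at $g_4$ if $i=n$. A period lies in two of these windows exactly when it is the second period of a marked cell.

**Heavy orders.** Let $\Lambda=15\beta N^2$. For each $g\le N-n$, there are two orders of quantity $4\Lambda$.

The first has class $(0,0)$ and window $[g_2,\bar g]$. Its lowest unit cost is $\beta g$, attained exactly on the *triple* $\{g_2,g_3,\bar g\}$.

The second has class $(0,\beta)$ and weak window $[(g+n)_2,\bar g-\beta]$, where $\bar g-\beta\ge4N$. In this window, its unit cost is $\beta(g+n)$ in periods $(g+n)_2$ and $(g+n)_3$, and is larger elsewhere. In period $\bar g-x$, with $0\le x<\beta$, it is
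$$\beta(g+x)+n(\beta-x)=\beta(g+n)+x .$$
Its lowest unit cost is thus attained exactly on the triple $\{(g+n)_2,(g+n)_3,\bar g\}$.

**Setup costs.** Let $\mathcal R$ be the family of all cells and all triples, and let $\rho_j\le3$ be the number of its members that contain $j$. Define $w_{g_3}=\beta$ and $w_{g_4}=-\beta$ for every cell, $w_{g_2}=\beta$ for marked cells, and $w_j=0$ elsewhere. Set
$$s_j=\Lambda\max(\rho_j,1)+w_j>0 .$$

A set $S$ is *exact* if it meets each member of $\mathcal R$ exactly once, contains no period outside these members, and meets every light window. A cell $g$ is *active* in an exact set if its setup is $g_2$ or $g_3$.

**Lemma 5.** *In an exact set, the positions of the active cells form the same set $U$ in every row, and $U$ is a hitting set. Every hitting set arises in this way.*

*Proof.* The two triples containing $\bar g$ show that cell $g$ is active if and only if $\bar g\notin S$, and that the same holds for cell $g+n$. Thus $U$ does not depend on the row. The $n$ setups of row $\nu$ meet $n+1$ windows, so one of them is the second period of a marked cell. Hence $U$ meets $A_\nu$.

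Conversely, given a hitting set $U$, choose in each row a *pivot* cell whose position is in $U\cap A_\nu$, and open its second period. In each earlier cell of the row, open the second period if the position is in $U$, and the first otherwise. In each later cell, open the third period if the position is in $U$, and the fourth otherwise. Finally, open $\bar g$ for every inactive cell $g\le N-n$. The resulting set is exact. ∎

**Lemma 6.** *There is a constant $C$, computable in polynomial time, such that for every $\chi\in[0,1]^T$,*
$$\mathrm{OPT}(s+\chi)=C+\min_{S\text{ exact}}\ \sum_{j\in S}\chi_j .$$
*For $\chi=0$, the optimal setup sets are the exact sets.*

*Proof.* A heavy order produced outside its triple costs at least $4\Lambda$ more than its minimum, and $4\Lambda$ exceeds every setup cost. An optimal set $S$ therefore meets every triple, and the cost of the heavy orders is fixed. By feasibility, $S$ also meets every light window, including every cell.

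It follows that $\sum_{j\in S}\max(\rho_j,1)\ge|\mathcal R|$, with equality if and only if $S$ is exact. The remaining costs come from the light orders, from $w$ and from $\chi$. Together they vary by at most
$$3N\beta(N+1)+3N\beta+5N<\Lambda .$$
Since exact sets exist, every optimal set is exact.

For an exact set with indicator vector $Y$, the order whose window is cell $g$ costs $\beta g+\beta Y_{g_4}$. The order with window $W_0$ has a fixed cost. For $i\ge1$, the order whose window $W_i$ starts in cell $g$ costs $\beta(g+1)-\beta Y_{g_3}$, less a further $\beta Y_{g_2}$ if $g$ is marked. The terms $w_jY_j$ cancel all these variable terms. ∎

*Proof of Theorem 2.* (a) Let $\chi_j=1$ on the second and third periods of the cells of the first row, and $\chi_j=0$ elsewhere. By Lemmas 5 and 6, $\mathrm{OPT}(s+\chi)-C$ is the minimum size of a hitting set, which is NP-hard to compute. All numbers are polynomially bounded.

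(b) Take $n=\beta-1$ and the sets $\{1,v\}$ for $v=2,\dots,n$, indexing the rows by $v$. For an exact set, let $x_u=1$ if $u\in U$. Let $y_{vu}=1$ if the setup of the $u$-th cell of row $v$ is one of its first two periods. These variables are zero otherwise, and they are linear functions of $Y$.

If the $u$-th cell of row $v$ is unmarked and $y_{vu}=1$, this cell misses $W_u$. Then $u<n$ and $y_{v,u+1}=1$. Consequently, $y_{vu}=0$ for all $u>v$, so the $v$-th cell must meet $W_v$ itself. If $y_{vv}=1$, its setup is therefore its second period. We obtain
$$y_{v2}\le y_{v3}\le\dots\le y_{vv}\le x_v .$$

The linear function $\psi(Y)=\sum_v(x_v-y_{v2})$ is thus nonnegative on exact sets. Every vector $(x_2,\dots,x_n)$ occurs with $\psi=0$. To see this, put $1\in U$, and choose in row $v$ the pivot $v$ if $x_v=1$ and the pivot 1 otherwise.

Add a small positive multiple of the coefficient vector of $\psi$ to $s$. The optimal setup sets are now the exact sets with $\psi=0$. In these sets, for $2\le u<v$, the setup of the $u$-th cell of row $v$ is its first, second, third or fourth period according as
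$$(x_u,x_v)=(0,1),\quad(1,1),\quad(1,0)\quad\text{or}\quad(0,0).$$
The instance therefore displays the complete graph on $q=\beta-2$ vertices, with $P=2$. This graph has treewidth $q-1$, and Lemma 3 gives the bound $2^q$.

The face spanned by these optimal plans also maps linearly onto the correlation polytope $\mathrm{conv}\{xx^{\mathsf T}:x\in\{0,1\}^q\}$. Kaibel and Weltge [12] proved that every extended formulation of this polytope has size at least $1.5^q$. ∎

As the holding costs are zero, reversing time gives the same theorem for the classes $(0,0)$ and $(\alpha,0)$, with early production in place of backlog.

## 5 Dynamic programming algorithms

The recursions of Sections 5.1 and 5.2 cover the plans with at least one setup. Their values must be compared with the cost of losing all orders.

### 5.1 Solving ULS-STW under two of the three conditions

The recursion splits the horizon at the production period of an extreme order, in the manner of Baptiste [3] and Even et al. [6]. We have not tried to optimize its running time.

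**Theorem 3.** *Under any two of (C1)–(C3), ULS-STW is solved in $O(K^3T^3)$ time by a (min,+) recursion.*

*Proof.* Use the numbering and ranks of Section 3.1. A state $(k,x,y,i,i')$ concerns the orders $k'\ge k$ with $x<\pi_{k'}\le y$. They may use the periods of $[i,i']\cap[1,T]$, and the setups at $i$ and $i'$ are already paid.

Set $F=0$ for $k=K+1$. If $\pi_k\notin(x,y]$, pass from $k$ to $k+1$. Otherwise, let
$$F(k,x,y,i,i')=\min_{j}\Big\{s_j\,\mathbf 1_{i<j<i'}+d^k\bar c_k(j)+F(k+1,x,\tau',i,j)+F(k+1,\tau',y,j,i')\Big\},$$
where $j\in[i,i']\cap[1,T]$ and $\tau'=\max(x,\tau(k,j))$. Every finite unfolding of $F(1,0,K,0,T+1)$ gives a plan of no greater cost.

Conversely, fix a nonempty setup set $S$. We maintain that each order of the current state has a minimizer of its function $\tilde c$ over $S$ in $[i,i']$. Choose such a minimizer $j$ for order $k$.

By Lemma 2, an order sent to the first substate finds $j$ at least as good as every later period of $S$. An order sent to the second finds $j$ at least as good as every earlier one. The invariant is therefore preserved. This unfolding pays each setup of $S$ at most once, and it pays $d^k\bar c_k(S)$ for each order $k$.

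There are $O(K^3T^2)$ states, each with at most $T$ choices. ∎

**Corollary 1.** *ULS-STW is polynomial if at least two of (C1)–(C3) are imposed, and strongly NP-hard if only one of them is imposed.*

*Proof.* The first claim is Theorem 3. The instances of Theorem 1 satisfy (C2), those of Theorem 2 satisfy (C1), and the time reversals of the latter satisfy (C3). ∎

### 5.2 Solving the non customer specific case with $m$ classes

We extend the functions $G$ and $H$ of [1] by keeping one counter per class. For $m=1$, we recover the bound $O(T^2)$. Theorem 1(b) shows that the exponent of any (min,+) recursion must grow linearly with $m$.

**Theorem 4.** *Under (C2), ULS-STW has a (min,+) recursion of size $O(m2^mT^{m+1})$.*

*Proof.* Within each class, merge the orders with equal weak windows and sort the others so that all four dates are nondecreasing. At most $2T-1$ orders remain in a class, since $r_k+t_k$ strictly increases.

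Given a nonempty set $S$, assign each order to the earliest minimizer of $\tilde c_k$ over $S$. If $k'$ follows $k$ in a class, then $\tilde c_{k'}-\tilde c_k$ is nonincreasing by Lemma 1. Hence $k'$ is assigned no earlier than $k$.

Let $\mathbf k=(k_1,\dots,k_m)$ count the orders already treated in each class, and let $\mathbf 1_\theta$ be the $\theta$-th unit vector. Let $C_{\theta,k}(j)$ be the quantity of the $k$-th order of class $\theta$ times its value $\bar c(j)$. The assignments that respect the sequence within each class are enumerated by
$$G(j,\mathbf k)=\min\Big\{H(j-1,\mathbf k)+s_j,\ \min_{\theta:\,k_\theta>0}\big(G(j,\mathbf k-\mathbf 1_\theta)+C_{\theta,k_\theta}(j)\big)\Big\},$$
$$H(j,\mathbf k)=\min\{H(j-1,\mathbf k),\,G(j,\mathbf k)\}.$$
The initial values are $H(0,\mathbf 0)=0$ and $H(0,\mathbf k)=+\infty$ for $\mathbf k\ne\mathbf 0$. The result is $H(T,\mathbf k)$ with all counters at their maxima. There are $O(T(2T)^m)$ states, each with $O(m)$ terms. ∎

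### 5.3 Solving the case of bounded limits

For $\alpha=0$, the next bound matches Theorem 2(b) up to a polynomial factor.

**Theorem 5.** *If $r_k-a_k\le\alpha$ and $z_k-t_k\le\beta$ for all $k$, then ULS-STW has a (min,+) recursion of size $O(2^{\alpha+\beta}T^3)$. Each of its constants is computable in polynomial time.*

*Proof.* For $0\le i<i'\le T+1$, let $O(i,i')$ be the set of orders with $i<r_k\le t_k<i'$. Outside $(i,i')$, these orders can only use periods of
$$J(i,i')=\big((i-\alpha,i]\cup[i',i'+\beta)\big)\cap[1,T].$$
For $R\subseteq J(i,i')$, let $\Phi(i,i',R)$ be their minimum cost when the setups in $R$ are free and new setups are allowed only in $(i,i')$. The optimal value is $\Phi(0,T+1,\emptyset)$.

We claim that $\Phi(i,i',R)$ is the minimum of $\sum_{k\in O(i,i')}d^k\bar c_k(R)$ and of the values
$$s_j+\sum_{\substack{k\in O(i,i')\\ r_k\le j\le t_k}}d^k\bar c_k(R_j)+\Phi\big(i,j,R_j\cap J(i,j)\big)+\Phi\big(j,i',R_j\cap J(j,i')\big),$$
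where $i<j<i'$ and $R_j=R\cup\{j\}$. Each finite term is the cost of a feasible solution.

Conversely, consider an optimal solution with at least one new setup. Let $j$ be a new setup that minimizes $\hat p_j=p_j-\sum_{u<j}h_u$. By (1), the function $c_k-\hat p$ is nonincreasing up to $r_k$, constant on $[r_k,t_k]$, and nondecreasing afterwards.

An order whose weak window contains $j$ therefore needs no other new setup. An order with $t_k<j$ needs no new setup after $j$, and one with $r_k>j$ needs none before $j$. The solution thus decomposes as claimed.

There are $O(2^{\alpha+\beta}T^2)$ states, each with $O(T)$ terms. ∎

## 6 Conclusion

The quadratic algorithm of [1] extends to a common limit on early production and backlog. With limits chosen by the customers, the problem is strongly NP-hard. For (min,+) recursions, the exponent must grow linearly with the number of classes when the weak windows are non-inclusive. When they may be nested, two classes already force a size of order $2^\beta$.

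One natural case is not covered by Corollary 1: the weak windows and the strong windows are both non-inclusive, but the two families are sorted differently. It also remains to determine the best constant $\gamma$ in Theorem 1, and whether the base 1.5 in Theorem 2 can be raised to 2.
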